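# The Limits of Fast Convergence in Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the sizes of normal form games in which better-reply learning by large populations can be relied on to approach Nash equilibrium. In every generic $2\times n$, $3\times n$ or $2\times2\times2$ game, weakly acyclic or not, the Arieli–Young process with environmental interference comes near an equilibrium in an expected time that is bounded for all sufficiently large populations. For every other size, including $4\times4$, there is a nonempty open set of games with a state from which no path of strict better replies comes near any equilibrium, pure or mixed. In these games no revision protocol and no form of interference restores convergence, as long as each switch is an improvement at the current state.

## 1 Overview

Suppose that each role in a normal form game is filled by a large population, and that agents change strategy only when this raises their current payoff. Arieli and Young ([1, 2011], [2, 2016]) showed that random interference with the agents' information can make such learning fast. If the game is generic and weakly acyclic, the expected time to come near a Nash equilibrium stays bounded as the populations grow. Two questions remain. Does this conclusion survive without weak acyclicity? Where it fails, could a better protocol or a better designed environment restore it?

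The first question concerns games in which pure profiles get caught in better-reply cycles (Goemans, Mirrokni and Vetta [7, 2005]). The classical examples are the $3\times3$ game of Shapley [12, 1964] and the $2\times2\times2$ game of Jordan [10, 1993]. A cycle need not confine a population, since some agents can stay behind while the others go around. Biggar and Papadimitriou [5, 2025] give examples of escape under the replicator dynamic. We show that in generic $2\times n$, $3\times n$ and $2\times2\times2$ games, better replies can always lead arbitrarily close to an equilibrium. The waiting time under interference is therefore bounded.

The known impossibility theorems do not answer the second question. Hofbauer and Swinkels [9, 1996] and Hart and Mas-Colell [8, 2003] fix a dynamic and then find a game that defeats it; see also Viossat [13, 2008]. Milionis, Papadimitriou, Piliouras and Spendlove [11, 2022], following Benaïm, Hofbauer and Sorin [3, 2012], exhibit one game whose equilibria are not the chain recurrent set of any continuous deterministic dynamic. That game is degenerate, and they show that degeneracy is needed. Updates that are not restricted to better replies can converge globally (Wang [14, 2026]).

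We construct games that defeat all better-reply dynamics at once, whether deterministic, stochastic, history dependent or centrally directed. One of them, for all sufficiently small $\gamma>0$, is

$$
\begin{pmatrix}
0,\gamma & -2,-2 & -3,-3 & \gamma,0\\
\gamma,0 & 0,\gamma & -2,-2 & -1,-1\\
-3,-3 & \gamma,0 & 0,\gamma & -2,-2\\
-2,-2 & -1,-1 & \gamma,0 & 0,\gamma
\end{pmatrix}. \tag{1}
$$

Every better-reply path that starts near the upper left profile stays bounded away from all equilibria. The same is true in every nearby game. Such games exist in every size not covered by the positive result, so the classification is complete.

The idea of perturbing a potential game whose maximizers form a cycle is due to Hofbauer and Swinkels, and it is also used in Example 3 of [1]. It does not suffice here, because the $3\times3$ game underlying that example falls under our positive result. The new ingredient is a condition on the payoffs off the cycle that prevents stragglers from accumulating from one lap to the next.

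## 2 Better-Reply Learning in Population Games

Let $G$ be a normal form game with $m\ge2$ players, where player $p$ has $n^p\ge2$ strategies. Its *size* is $n^1\times\dots\times n^m$, up to the order of the players. A *state* is a point $z$ of the product $X$ of the mixed strategy simplices. Strategy $i$ of population $p$ earns its expected payoff $F^p_i(z)$, which does not depend on $z^p$. We write $e_i^p$ for the corresponding unit vector and $E$ for the set of Nash equilibria.

**Definition 1.** An absolutely continuous path in $X$ is a *better-reply path* if, almost everywhere,
$$\dot z(t)=\sum_{p,i,j}f^p_{ij}(t)\,(e^p_j-e^p_i),$$
where the flows $f^p_{ij}\ge0$ are locally integrable and $f^p_{ij}(t)>0$ only if $F^p_j(z(t))>F^p_i(z(t))$.

This includes the better-reply paths of [1], the solutions of every pairwise comparison dynamic, and those of the replicator dynamic. It also includes every sequence of improving switches by single agents in finite populations, once successive states are joined by segments.

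The learning process of [1] is as follows. Each population has $N$ members. A *protocol* consists of Lipschitz functions $\rho^p_{ij}(\pi)\ge0$ of the payoff vector $\pi$ that are positive exactly when $\pi_j>\pi_i$. The *environment* $\alpha(t)$ consists of independent random walks $\alpha^p_{ij}(t)$ on $\{0,1/h,\dots,1\}$, where $h\ge1$ is an integer. Each walk steps to each neighbouring value at rate $h^2/2$. An $i$-player in population $p$ switches to $j$ at rate $\alpha^p_{ij}\rho^p_{ij}(F^p(z))$. Denote the state at time $t$ by $X^N(t)$.

**Definition 2.** The process exhibits *fast convergence* if for every $\epsilon>0$ the expected time until $X^N(t)$ is within $\epsilon$ of $E$ is bounded, uniformly over initial conditions and all sufficiently large $N$.

This is the waiting time criterion in the abstract of [1]. Definition 16 of that paper also asks that the process spend most of its time near $E$. Our positive result does not assert this stronger property. Our negative result rules out both.

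A *move* transfers a fraction $\tau\in[0,1]$ of the users of one strategy to a strictly better one.

**Definition 3.** A set $K\subseteq X$ is *absorbing* if it is nonempty and closed, and no move leads out of it.

**Lemma 1.** *The closure $R(z)$ of the set of states reachable from $z$ by finitely many moves is absorbing. Every absorbing set contains a minimal one. A minimal absorbing set is connected and equals $R(z)$ for each of its points $z$.*

*Proof.* A move available at one state is available, with the same fraction, at all nearby states, and its outcome is continuous in the state. This gives the first claim. The second follows from compactness and Zorn's lemma. For the third, $R(z)$ is an absorbing subset of any absorbing set containing $z$, and it is the closure of a path connected set. $\square$

**Lemma 2.** *If every absorbing set meets $E$, then the process exhibits fast convergence for every protocol and every $h$.*

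The proof follows the method of [1] and is given in the Appendix.

## 3 Games with at Most Three Rows

**Definition 4.** A two-player game is *generic* if the following hold for each player.

- (G1) No two of his strategies are tied against a pure strategy.
- (G2) The payoff difference between any two of his strategies takes distinct values against distinct pure strategies.
- (G3) No three of his strategies are tied against a mixture of two strategies.

These conditions hold for almost all games and are inherited by subgames.

**Proposition 1.** *In a generic two-player game with at most three rows, every absorbing set meets $E$.*

*Proof.* We use induction on the total number of strategies. The claim is clear if one player has a single strategy. Otherwise suppose that $K$ is a minimal absorbing set disjoint from $E$. Write states as $(x,y)$, with $x$ in the row simplex $\Delta$. Let $A$ be the row player's payoff matrix, and let $S$ be the projection of $K$ on $\Delta$. The set $S$ is closed and connected.

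*Step 1: $K$ contains a pure profile.* At any state outside $E$, some population can move a positive mass. By (G2), all but finitely many choices of the fraction leave the other population without ties. That population can then move to its pure best reply, and the first can do the same.

*Step 2: every strategy is the unique best reply somewhere in $K$.* No pure profile in $K$ is an equilibrium, so alternating best replies change both players' strategies. Hence, for any strategy $s$, the states of $K$ that do not use $s$ form an absorbing set of the game with $s$ deleted. By induction this set contains an equilibrium $z^s$ of that game. Since $z^s\notin E$, strategy $s$ is the unique best reply at $z^s$. In particular $S$ contains all vertices of $\Delta$.

*Step 3: there is an equalizer with full support.* Call $y$ an *equalizer* if all coordinates of $Ay$ are equal. Stiemke's lemma says that for any matrix $D$, either $Dy=0$ for some strictly positive $y$, or $w^\top D$ is nonnegative and nonzero for some $w$. Apply it to the differences of the rows of $A$. If there is no equalizer with full support, we obtain $w\ne0$ with $\sum_iw_i=0$ and $w\cdot Ay\ge0$ for every column state $y$.

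If $w$ has just one negative coordinate, that row is never the unique best reply, contrary to Step 2. Otherwise there are three rows, which can be labelled so that $u=Ay$ always satisfies
$$u_2\ge tu_1+(1-t)u_3$$
for a fixed $t\in(0,1)$. At the state $z^s$ obtained by deleting row 3 we have $u_3>u_1$, hence $u_2>u_1$, hence $x=e_2$. Likewise $x=e_2$ at the state obtained by deleting row 1. In both states the columns play their unique best reply to row 2. So the two states coincide, although they have different unique best rows. This is a contradiction.

*Step 4: $S\times\{y^*\}\subseteq K$ for every equalizer $y^*$.* Fix $x\in S$. By Lemma 1 and Step 2, from any state of $K$ and for any column $j$, finitely many moves lead to a state with $y=e_j$. Let $z_0=(x_0,e_1)\in K$, where $x_0$ is the best reply to column 1. There is then a finite loop of moves from $z_0$ back to $z_0$ that visits $y=e_j$ for every $j$, and also visits a row state $x'$ as close to $x$ as we wish.

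Now start at $(x_0,(1-c)y^*+ce_1)$, where $0<c\le1$, and call the second term the active mass. Repeat the loop, applying the column moves to the active mass only. The first time all of the active mass is at column $j$, deactivate an amount $\theta cy^*_j$ of it, where $\theta>0$ is small.

The row states are those of the original loop, so the column moves remain improvements. Each column state has the form $(1-c)y^*+cy'$, where $y'$ is within $2\theta$ of the corresponding state of the original loop. Since $y^*$ is an equalizer, the rows are ranked as by $Ay'$. Thus the row moves also remain improvements, for a $\theta$ that does not depend on $c$.

Each lap replaces $c$ by $(1-\theta)c$. Starting from $c=1$ and passing to the limit gives $(x',y^*)\in K$. Hence $(x,y^*)\in K$.

*Step 5: $S=\Delta$.* With two rows this follows from connectedness, so suppose there are three. Fix an equalizer $y^*$ with full support. No $x\in S$ ties all the columns, since $(x,y^*)$ would then be an equilibrium in $K$. We use two facts.

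- (S1) If column $j$ pays more than column $k$ at $x\in S$, then $S$ contains every point obtained from $x$ by shifting mass to rows with a larger coordinate in $A(e_j-e_k)$.
- (S2) If $x,x'\in S$ differ in only two coordinates, and $j$ pays more than $k$ at both, then $[x,x']\subseteq S$.

For (S1), move some mass from $k$ to $j$ at the state $(x,y^*)$. The rows are then ranked as by $A(e_j-e_k)$. The coordinates of this vector are distinct by (G2), so (S2) follows by applying (S1) at one of the two endpoints.

Suppose that an interior point $\hat x$ of $\Delta$ is not in $S$. The three lines through $\hat x$ parallel to the sides form six rays and six sectors. Three alternate sectors contain no vertex of $\Delta$. If $S$ missed a bounding ray of each of two such sectors, those two rays would separate the vertices and disconnect $S$. So $S$ meets at least four rays, and two of these are opposite. We obtain a segment $[x^-,x^+]$ parallel to a side that meets $S$ exactly at its endpoints.

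Fix two columns $j,k$, and let $\beta(x)$ be the payoff of $j$ minus that of $k$. By (S2), the set $L=\{x\in\Delta:\beta(x)=0\}$ meets $[x^-,x^+]$. By (G1), $L$ contains no vertex, so it is a chord with points of $\Delta$ on both sides. We show that $S$ contains a neighbourhood in $\Delta$ of every point of $L$. This contradicts the choice of $[x^-,x^+]$.

Let $S^\pm$ be the closure of $\{x\in S:\pm\beta(x)>0\}$. At a point of $S\cap L$, (S1) applied to some untied pair of columns permits an arbitrarily small shift of mass. By (G2) this shift changes $\beta$. Hence $S=S^+\cup S^-$. Both sets contain a vertex, so by connectedness $S^+\cap S^-$ is a nonempty closed subset of $L$.

Take $\xi\in S^+\cap S^-$, and label the rows in decreasing order of $A(e_j-e_k)$. Apply (S1) at points of $S$ approaching $\xi$ from each side. In the limit we find that $S$ contains every $x\in\Delta$ with
$$(x_1-\xi_1)(x_3-\xi_3)\le0. \tag{2}$$
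Any other $x\in\Delta$ lies between the points
$$(\xi_1,\;x_2,\;x_1+x_3-\xi_1)\quad\text{and}\quad(x_1+x_3-\xi_3,\;x_2,\;\xi_3).$$
These belong to $\Delta$ when $x$ is near $\xi$. That is immediate if both factors in (2) are positive, and if both are negative it follows from $\xi_1,\xi_3>0$. Both points satisfy (2), so they are in $S$. Some pair of columns is strictly ranked throughout a neighbourhood of $\xi$, so (S2) gives $x\in S$.

Thus $S$ contains a neighbourhood of $\xi$. It follows that $S^+\cap S^-$ is also open in $L$, and therefore equals $L$. This is the required contradiction.

*Step 6: conclusion.* Let $(\hat x,\hat y)\in E$. If $\hat x$ has full support, then $\hat y$ is an equalizer, and Steps 4 and 5 put the equilibrium in $K$. If $\hat x$ has a unique best reply, the columns can move to it from $(\hat x,y^*)$.

By (G3), the only other case is that $\hat x$ has exactly two best replies $j,k$. Label them so that $y^*_j\le\hat y_j$. By (G2) there are points $x$ arbitrarily near $\hat x$ at which $j$ is strictly best and $k$ is strictly second. From $(x,y^*)$, move the mass on all other columns to $k$, and then move $\hat y_j-y^*_j$ from $k$ to $j$. Thus $(x,\hat y)\in K$, and so $(\hat x,\hat y)\in K$. In every case $K$ meets $E$, a contradiction. $\square$

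## 4 Three Populations with Two Strategies Each

Identify $X$ with the cube $[0,1]^3$. Let $g_i(z)$ be player $i$'s gain from using strategy 1 instead of strategy 0. Orient the edges of a square or cube in the direction of improvement, and call a $2\times2$ game *cyclic* if its edges form a directed cycle.

**Definition 5.** A $2\times2\times2$ game is *generic* if its six faces are generic, and fixing any mixed strategy of one player leaves at most one tied edge in the resulting $2\times2$ game.

Again this holds for almost all games.

**Proposition 2.** *In a generic $2\times2\times2$ game, every absorbing set meets $E$.*

*Proof.* First observe that in a cyclic $2\times2$ game, an absorbing set containing a nonequilibrium state is the whole square. It contains a corner by Step 1 above, and hence the boundary. All but one of the horizontal segments can then be traversed from one of their ends.

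Suppose that an absorbing set $K$ misses $E$. From any of its states, some population can move to its pure best reply. The new state is not an equilibrium of the face on which it lies, since it would then be in $E$. So Step 1 gives a vertex in $K$. Let $G_c$ be the game between players 1 and 2 at the level $z_3=c$.

*$K$ contains at most six vertices.* Suppose it contains seven, and let $z\in E$. If $z$ is pure, its neighbours can move to it, so $z\in K$. Otherwise at least two players mix, say 1 and 2. Put $c=z_3$. At least three vertical edges have both ends in $K$ and therefore lie in $K$. So $K$ contains three corners of $G_c$.

The game $G_c$ has an interior equilibrium. By genericity it is either cyclic or has two sources and two sinks. In the first case $z\in K$ by the observation above. In the second case $K$ contains a source. From there population 1 can move to just short of $z_1$, and population 2 can then move to $z_2$. Again $z\in K$, a contradiction.

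Every vertex in $K$ has an outgoing edge, so $K$ contains a directed cycle. A shortest one has no chord. It is therefore a face, or a hexagon omitting two antipodal vertices.

*Case 1: a face.* Let the face be $z_3=0$, with cycle $A\to B\to C\to D\to A$. The face lies in $K$. Its mixed equilibrium is not in $E$, so $g_3>0$ near that point. Hence $K$ contains an open subset of every level, and it contains every cyclic level entirely.

As $c$ increases, each edge of $G_c$ reverses at most once, and distinct edges reverse at distinct levels. Some edge must reverse, or $K$ would contain all eight vertices. Let $AB$ be the first, at level $c_1$.

For $c<c_1$ the equilibrium of $G_c$ varies continuously, and it tends to a point of $AB$ as $c\uparrow c_1$. The segment from this point to $A$ consists of equilibria of $G_{c_1}$. This whole curve lies in $K$, so $g_3$ cannot vanish on it. Thus $g_3(A)>0$ and $(A,1)\in K$. Since $(A,1)\notin E$, the edge $DA$ reverses at some level $c_2>c_1$. Therefore $(D,1)\in K$.

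Suppose that $CD$ never reverses. Then the edge $AD$ at level $c_2$ consists of equilibria of $G_{c_2}$. It lies in $K$, because it can be traversed from $A$ at every higher level. So $g_3(D)>0$, which makes $(D,1)$ an equilibrium. Hence $CD$ does reverse, and $(C,1)\in K$. Now $K$ contains seven vertices, a contradiction.

*Case 2: a hexagon.* Each omitted vertex is adjacent to three alternate vertices of the hexagon. If it had an incoming edge, it would lie in $K$ and would also have an outgoing edge. This would produce a directed 4-cycle in $K$. So both omitted vertices are sources. After relabelling, each player $i+1$ strictly prefers, at every pure profile, to differ from player $i$ (indices modulo 3).

On every line parallel to axis $i$, the gain $g_{i+1}$ therefore changes sign at an interior point $z_i=f_i(z_{i-1})$. The odds $z_i/(1-z_i)$ at this point are a ratio of two positive affine functions of $z_{i-1}$. Suppose $K$ contains such a line. On the two sides of this point, population $i+1$ can move all the way in opposite directions. Since $K$ is closed, it contains the line through the point parallel to axis $i+1$.

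Begin with an edge of the hexagon and iterate. In the homogeneous coordinates $(z_i,1-z_i)$, each $f_i$ is given by a positive $2\times2$ matrix. By Perron's theorem the iterates converge. The limit lies in $K$ and makes all three players indifferent, a contradiction. $\square$

## 5 Ring Games

Call two pure profiles *adjacent* if they differ in one player's strategy. Let $Q\ge0$ be a function on pure profiles, extended multilinearly to the affine hull of $X$. We call $Q$ the *loss*, and we let $G_0$ be the game in which every player receives $-Q$. Two strategies $i,j$ of player $p$ are tied at $z$ when $\partial_wQ(z)=0$ in the direction $w=e^p_j-e^p_i$.

Suppose that the graph induced on the zeros of $Q$ is a single cycle of length greater than four. Its edges form a closed polygon $\Gamma\subset X$, the *ring*, for which we fix a direction. Along each edge one player, the *mover*, passes from an old strategy to a new one, and these two are tied. Consecutive edges have different movers.

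The zeros contain no triangle or 4-cycle. It follows that the best replies at an interior point of an edge are exactly the strategies used on that edge. At a vertex they are the strategies used on the two adjacent edges.

**Definition 6.** $G_0$ is a *ring game* if exactly two pairs of strategies are tied at finitely many points of $\Gamma$, called *stations*, and only the mover's pair is tied at every other point of $\Gamma$.

Every vertex is a station. Parametrize $\Gamma$ periodically by $\zeta(s)$, $s\in\mathbb R$, with one unit of $s$ per edge. List the stations in order as $\zeta_k=\zeta(s_k)$, $k\in\mathbb Z$, where $\zeta_0$ is a vertex. Let $M$ be the number of stations per lap.

Let $D_k$ be the span of the two tied directions at $\zeta_k$. Let $\Phi_k\subset\zeta_k+D_k$ be the face of $X$ formed by the best replies to $\zeta_k$. It is a square at a vertex and an edge otherwise. The affine function
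$$q_k(z)=dQ(\zeta_k)(z-\zeta_k)$$
is nonnegative on $X$ and vanishes there exactly on $\Phi_k$. It is therefore bounded above and below by positive multiples of the distance from $z\in X$ to $\Phi_k$.

Consider the arc from $\zeta_k$ to $\zeta_{k+1}$, with direction $v$. Let $u$ be the second tied direction at either end. Along the arc, $\partial_uQ$ is affine, zero at that end, and nonzero inside. Hence
$$\partial_u\partial_vQ\ne0\quad\text{on the arc.} \tag{3}$$
In particular $u$ and $v$ belong to different players. By (3), for each linear functional $\lambda_k$ vanishing on $D_k$, there is a unique number $\kappa_k$ such that
$$\lambda_{k+1}=\lambda_k+\kappa_k\,\big(dQ(\zeta_{k+1})-dQ(\zeta_k)\big) \tag{4}$$
vanishes on $D_{k+1}$. This *transport* is a linear bijection. It takes $dQ(\zeta_k)$ to $dQ(\zeta_{k+1})$, with $\kappa_k=1$. Let $H:\lambda_0\mapsto\lambda_M$ denote transport around one lap.

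**Definition 7.** A ring game is *twisted* if there is a functional $\varphi$ vanishing on $D_0$ such that
$$\varphi(z-\zeta_0)\le0<(H\varphi)(z-\zeta_0)\qquad\text{for all }z\in X\setminus\Phi_0 .$$

This can be checked at the vertices alone. Represent a functional by a list of *prices* for the strategies, with price zero for those currently played. Then $dQ$ is the list of losses from unilateral deviations. Transport along an edge adds a multiple of the change in these losses. The multiple is chosen to give price zero to the strategy adopted on the following edge. The game is twisted if some nonpositive prices return, after one lap, strictly positive on all strategies outside $\Phi_0$.

**Example 1** ($4\times4$). Let
$$Q=\begin{pmatrix}0&2&3&0\\0&0&2&1\\3&0&0&2\\2&1&0&0\end{pmatrix}.$$
The ring is $(j,j)\to(j+1,j)\to(j+1,j+1)$, with indices modulo 4, and $\zeta_0=(1,1)$.

As the column player passes from 1 to 2, the row losses are $(2t,\,0,\,3-3t,\,2-t)$. For $0<t<1$ a single pair ties at each of $t=\frac12,\frac35,\frac23$. As he passes from 2 to 3 they are $(2+t,\,2t,\,0,\,1-t)$, and a single pair ties at $t=\frac13$. The other edges follow from the symmetries $Q_{ij}=Q_{i+2,j+2}=Q_{2-j,2-i}$. The two positive entries in each row and each column differ, so this is a ring game.

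Row prices change only when the column player moves, and conversely. Over one lap:

- rows: $(0,0,-6,-1)\to(-4,0,0,1)\to(-3,2,0,0)\to(0,3,-2,0)\to(0,0,1,6)$;
- columns: $(0,-6,-1,0)\to(0,0,2,-3)\to(3,0,0,-2)\to(4,-1,0,0)\to(0,1,6,0)$.

Hence the game is twisted.

**Example 2** ($2\times2\times3$). Player 3 has strategies $a,b,c$. Let $Q(11a)=Q(00b)=4$, $Q(10a)=2$ and $Q(10b)=Q(01c)=1$, and let $Q=0$ at the seven other profiles. Each list below gives the unplayed strategy of player 1, that of player 2, and then $a,b,c$.

| vertex | losses | prices |
|---|---|---|
| $00a$ | $(2,0;0,4,0)$ | $(-1,0;0,0,0)$ |
| $01a$ | $(4,0;0,0,1)$ | $(-1,0;0,0,0)$ |
| $01b$ | $(0,4;0,0,1)$ | $(0,-1;0,0,0)$ |
| $11b$ | $(0,1;4,0,0)$ | $(0,-1;0,0,0)$ |
| $11c$ | $(1,0;4,0,0)$ | $(-1,0;0,0,0)$ |
| $10c$ | $(0,0;2,1,0)$ | $(0,0;2,-1,0)$ |
| $00c$ | $(0,1;0,4,0)$ | $(0,1;0,2,0)$ |
| $00a$ | $(2,0;0,4,0)$ | $(2,0;0,2,0)$ |

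Exactly two pairs tie at each vertex. Inside an edge, the only additional pair that can tie consists of two unplayed strategies of player 3, and it ties at most once. This is a twisted ring game.

**Example 3** ($2\times2\times2\times2$). Let $Q=0$ at the eight profiles listed below, $Q(1010)=1$, and $Q=3$ elsewhere. Each list gives the unplayed strategies of the four players.

| vertex | losses | prices |
|---|---|---|
| $0000$ | $(0,3,3,0)$ | $(0,-3,0,0)$ |
| $1000$ | $(0,0,1,3)$ | $(0,0,2,-3)$ |
| $1100$ | $(3,0,0,3)$ | $(6,0,0,-3)$ |
| $1110$ | $(3,1,0,0)$ | $(6,-1,0,0)$ |
| $1111$ | $(0,3,3,0)$ | $(0,3,6,0)$ |
| $0111$ | $(0,0,3,3)$ | $(0,0,6,3)$ |
| $0011$ | $(3,0,0,3)$ | $(6,0,0,3)$ |
| $0001$ | $(3,3,0,0)$ | $(6,3,0,0)$ |
| $0000$ | $(0,3,3,0)$ | $(0,3,6,0)$ |

The only stations are the vertices, and this too is a twisted ring game.

**Proposition 3.** *Let $G_0$ be a twisted ring game and let $\epsilon>0$. There are neighbourhoods $\mathcal U$ of $G_0$ and $V$ of $\zeta_0$ such that, in every game in $\mathcal U$, every better-reply path starting in $V$ stays within $\epsilon$ of $\Gamma$ forever.*

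The games in $\mathcal U$ need not have a potential. The proof is in Section 8.

## 6 The Reach of Environmental Interference

**Theorem 1.**

*(i) In every generic game of size $2\times n$, $3\times n$ or $2\times2\times2$, the process exhibits fast convergence (Definition 2) for every protocol and every $h$.*

*(ii) For every other size there are a nonempty open set of games, a number $\epsilon>0$ and a pure profile such that, in each of these games, no better-reply path from that profile ever comes within $\epsilon$ of $E$.*

*(iii) In almost every game in this open set, for every $N$, protocol, $h$ and initial condition, with probability one $X^N(t)$ is farther than $\epsilon$ from $E$ for all sufficiently large $t$.*

**Remark 1.** Part (ii) makes no assumption about who revises, when, or at what rate. It holds even if the environment is controlled by a planner who knows the game and observes the whole history. The waiting time is infinite for every population size. In the sizes of Examples 1–3, the conclusion holds for an open set of initial states.

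**Remark 2.** As in [1], closeness to equilibrium is measured by distance in $X$. The trapped states may still be approximate equilibria in terms of payoffs. Part (ii) also does not cover mistakes, payoff shocks or experimentation, such as the rule of Foster and Young [6, 2006], since these allow switches that are not improvements.

## 7 Informal Sketch of the Proof

Part (i) is already in hand, and the remaining work is Proposition 3. In $G_0$ the loss cannot rise along a better-reply path. In a nearby game it may rise slightly, and a path could try to add up such increases by shuttling back and forth or by making many laps.

To exclude shuttling, we replace $Q$ near each station by a function $\ell_k$ that is exactly monotone in the perturbed game. Consecutive functions agree where the mover is indifferent. The new function is smaller where he wants to advance and larger where he wants to retreat. So passing to the next station, in either direction, cannot raise the current value.

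After a full lap the function has changed slightly, so the loss could still creep upward. Twisting prevents this. It forces each lap, in either direction, to remove a fixed proportion of the loss, up to a small error.

Let $\sigma$ be one third of the smallest gap $s_{k+1}-s_k$, and put
$$I_k=[s_{k-1}+\sigma,\;s_{k+1}-\sigma].$$
From now on, $g_k(z)$ denotes the payoff in $G$ of the mover's new strategy minus that of his old one, for the arc from $\zeta_k$ to $\zeta_{k+1}$.

**Lemma 3.** *Let $\lambda_0$ vanish on $D_0$ and be sufficiently close to $dQ(\zeta_0)$, and let $\lambda_k$ be its transports. There are a constant $C$ and neighbourhoods $W_k$ of $\zeta(I_k)$ in $X$, $|k|\le M$, with the following property. For every $G$ near $G_0$ there are smooth functions $\ell_k$ on $W_k$, with $\ell_0(z)=\lambda_0(z-\zeta_0)$, such that:*

*(a) $|\ell_k(z)-\lambda_k(z-\zeta_k)|\le Cq_k(z)^2+C\|G-G_0\|$;*

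*(b) $\ell_k$ is nonincreasing along better-reply paths in $W_k$;*

*(c) $\ell_k-\ell_{k+1}$ has the same sign as $g_k$ on $W_k\cap W_{k+1}$.*

*Proof.* See Appendix. $\square$

## 8 Proof of the Main Theorem

*Proof of Proposition 3.* Choose $c>0$ with $(H\varphi)(z-\zeta_0)\ge cq_0(z)$ on $X$. Fix $\theta\in(0,1/c)$ so small that Lemma 3 applies to each of
$$dQ(\zeta_0),\qquad dQ(\zeta_0)+\theta\varphi,\qquad dQ(\zeta_0)-\theta H\varphi .$$
Call the resulting families $\ell_k$, $\ell_k^+$ and $\ell_k^-$, and take $C$ and $W_k$ common to all three.

For an edge $J$ of $\Gamma$, let $\mu_J(z)$ be the largest mass that any population puts on strategies not used on $J$. Let $\mu=\min_J\mu_J$, which vanishes exactly on $\Gamma$. Fix a continuous retraction of a neighbourhood of $\Gamma$ onto $\Gamma$. Along a path with $\mu\le\delta$, it gives a continuous real *position* $s(t)$, and $z(t)-\zeta(s(t))$ is uniformly small when $\delta$ is small.

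Choose $\delta$ so that $\mu(z)\le\delta$ places $z$ within $\epsilon$ of $\Gamma$, and so that the following hold whenever in addition $s\in I_k$.

- (T1) $z\in W_k$ and $Cq_k(z)\le\frac12$.
- (T2) $\mu_J(z)>\delta$ for every edge $J$ not containing $\zeta_k$.
- (T3) $\|z-\zeta(s)\|_\infty<\sigma/3$.
- (T4) If also $s\in I_{k+1}$, then in all games near $G_0$ the mover's old and new strategies pay more than any of his others.

Finally choose a small $r>0$, and let $C\|G-G_0\|\le r^2$. Consider a better-reply path that starts with $\mu<\delta$ and
$$|s-s_0|\le\sigma,\qquad q_0(z)\le r. \tag{5}$$
These conditions hold near $\zeta_0$. Suppose that $\mu$ reaches $\delta$, and let $T$ be the first time it does so.

*Step 1: passing between stations.* Define an *index* on $[0,T]$. It starts at 0. It changes from $k$ to $k+1$ when $s(t)$ reaches the right end of $I_k$, and to $k-1$ when $s(t)$ reaches the left end. Whenever the index becomes $k$ we have $|s-s_k|\le\sigma$. By uniform continuity there are finitely many changes.

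We claim that in each family the function with the current index is nonincreasing along the path, up to and including the first time the index equals $\pm M$. Between changes this is Lemma 3(b).

Before a change from $k$ to $k+1$, there is a final time interval during which $s(t)$ crosses $I_k\cap I_{k+1}=[s_k+\sigma,\,s_{k+1}-\sigma]$ from left to right without leaving it. Both $\ell_k$ and $\ell_{k+1}$ are nonincreasing during this interval. By (T3), the mass on the mover's old strategy falls. By (T4), this requires $g_k>0$ at some moment. At that moment $\ell_{k+1}<\ell_k$, by Lemma 3(c).

Hence the value of $\ell_{k+1}$ at the change is at most the value of $\ell_k$ when the index became $k$. This is the sense in which the claim holds across a change. A change in the other direction is treated in the same way, using a moment at which the gain is negative. In particular, the current value never exceeds the initial one.

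For the first family, Lemma 3(a) and (T1) now give $q_k\le r+\frac12q_k+r^2$. So the current index $k$ satisfies
$$q_k(z(t))\le4r. \tag{6}$$
The error in Lemma 3(a) is therefore at most $\eta=(16C+1)r^2$. Take $r$ so small that $\eta\le\theta cr$.

*Step 2: completing a lap.* Suppose the index reaches $M$ at the state $z$. Initially $\ell_0^+\le q_0\le r$, and transport takes $dQ(\zeta_0)+\theta\varphi$ to $dQ(\zeta_0)+\theta H\varphi$. Therefore
$$(1+\theta c)\,q_0(z)\le\ell^+_M(z)+\eta\le r+\theta cr .$$
Suppose instead that the index reaches $-M$. Initially $\ell^-_0\le(1-\theta c)r$, and backward transport takes $dQ(\zeta_0)-\theta H\varphi$ to $dQ(\zeta_0)-\theta\varphi$. Therefore
$$q_0(z)\le\ell^-_{-M}(z)+\eta\le(1-\theta c)r+\theta cr .$$
In both cases $q_0(z)\le r$. After shifting $s$ by one period, (5) holds again and the argument restarts. Thus (6) holds throughout $[0,T]$.

*Step 3: the path cannot leave.* Let $k$ be the index just before $T$. Consider a short interval ending at $T$ on which $\mu>\delta/2$. By (6), the mass on strategies outside $\Phi_k$ is $O(r)$, which is less than $\delta/2$ for small $r$. If $\Phi_k$ is an edge, this is already a contradiction.

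Otherwise $\zeta_k$ is a vertex. Let $p$ and $p'$ be the movers on its incoming and outgoing edges. Let $a$ and $b$ be the masses that they put off their strategies in $\zeta_k$. By (T2), $\mu=\min(a,b)$ on our interval. By (T3), both $a$ and $b$ lie in $[\delta/2,\,1-\sigma/2]$.

The opponents of $p$ are within $O(r)$ of their states at the point a fraction $b$ along the outgoing edge. At that point the unique best reply of $p$ in $G_0$ is his strategy in $\zeta_k$. The margin is bounded below independently of $r$. For small $r$ the same strategy is thus his unique best reply at $z(t)$ in $G$, and $a$ is nonincreasing. Symmetrically, $b$ is nonincreasing. So $\mu$ cannot rise to $\delta$ at time $T$. $\square$

*Proof of Theorem 1.* Part (i) follows from Lemma 2 and Propositions 1 and 2.

For (ii), first let $G_0$ be one of Examples 1–3. Consider the games near $G_0$ in which every forward step of the ring is a strict improvement. They form an open set. It is nonempty, since at each vertex we may add a small $\gamma>0$ to the payoff of the player who has just moved. In Example 1 this gives the game (1).

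By compactness there is an $\epsilon>0$ with the following property. If $G$ is near enough to $G_0$, any equilibrium of $G$ within $2\epsilon$ of $\Gamma$ uses only strategies that are best replies in $G_0$ to a single point of $\Gamma$. Such an equilibrium lies in the square $\Phi_k$ of some vertex.

In that square the incoming mover strictly prefers his new strategy to his old one. Against the outgoing mover's old strategy, this holds because the ring is improving. Against the outgoing mover's new strategy, it holds because the fourth corner has positive loss. So the equilibrium lies on the outgoing edge, and it must be the next vertex. But no vertex of the ring is an equilibrium. Hence no equilibrium is within $2\epsilon$ of $\Gamma$, and Proposition 3 gives (ii) with the profile $\zeta_0$.

Any size not covered by (i) has two players with at least four strategies each, or three players one of whom has at least three strategies, or at least four players. It therefore arises from one of the examples by adding strategies and players. Give each added player one distinguished strategy, and let every other added strategy pay a large negative constant. Set all remaining unspecified payoffs to zero. In all nearby games the strategies with the large negative payoff are strictly dominated by the rest. They are used neither in equilibria nor on better-reply paths from $\zeta_0$. This proves (ii).

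For (iii), note that almost every game has no ties at any rational state. From any feasible state, the populations can then switch in turn to their pure best replies, one agent at a time. This produces a pure profile of the example. In each example every profile off the ring is adjacent to one on it, and the switch to that profile is an improvement. The ring then leads to $\zeta_0$.

Thus the finite Markov chain $(X^N,\alpha)$ can reach a state with $X^N=\zeta_0$ from every initial condition, and so it does with probability one. From then on (ii) applies. $\square$

## Appendix

*Proof of Lemma 2.* This is the argument of [1], with the mean field approximation used there (Benaïm and Weibull [4, 2003]). The drift of the process is
$$b(z,\alpha)=\sum_{p,i,j}\alpha^p_{ij}\,z^p_i\,\rho^p_{ij}(F^p(z))\,(e^p_j-e^p_i),$$
which is Lipschitz in $(z,\alpha)$.

Fix $\epsilon>0$ and $z\in X$. Since $R(z)$ meets $E$, finitely many moves lead from $z$ to within $\epsilon/2$ of $E$. By continuity we may take all their fractions to be less than 1. When one coordinate $\alpha^p_{ij}$ equals 1 and the others vanish, $F^p$ is constant along $\dot z=b(z,\alpha)$, and the move from $i$ to $j$ is completed in finite time. So some piecewise constant control $\bar\alpha$, with such values, steers $z$ along a path $\bar z$ to within $\epsilon/2$ of $E$ by a time $T_z$.

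Write
$$X^N(t)=X^N(0)+\int_0^tb(X^N,\alpha)\,ds+Y(t).$$
The martingale $Y$ has jumps of size $O(1/N)$ at rate $O(N)$. By Doob's inequality, $\mathbb E\sup_{t\le T_z}\|Y(t)\|^2=O(1/N)$. Grönwall's inequality gives
$$\|X^N(T_z)-\bar z(T_z)\|\le C_z\Big(\|X^N(0)-z\|+\int_0^{T_z}\|\alpha-\bar\alpha\|\,dt+\sup_{t\le T_z}\|Y(t)\|\Big).$$

The environment is an irreducible finite Markov chain that does not depend on $N$. The integral is therefore smaller than any given positive number with positive probability, uniformly in $\alpha(0)$. Hence for large $N$, and all initial states near $z$, the process comes within $\epsilon$ of $E$ by time $T_z$ with probability bounded away from zero.

By compactness, a single time $T$ and a single probability $\pi>0$ serve for all initial conditions. By the Markov property the expected waiting time is at most $T/\pi$. $\square$

*Proof of Lemma 3.* Let $P_k$ be the plane $\zeta_k+D_k$. It contains both arcs adjacent to $\zeta_k$. We construct $\ell_k$ at all points of the affine hull of $X$ within a fixed distance of $P_k$, with three properties:

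- it is smooth jointly in $z$ and $G$;
- it is invariant under translation by $D_k$;
- for $G=G_0$, it vanishes on $P_k$ and has differential $\lambda_k$ there.

The function $\ell_0$ has these properties. Suppose $\ell_k$ has them, where $0\le k<M$. Let $v$ be the direction of the arc from $\zeta_k$ to $\zeta_{k+1}$, let $u$ be the second tied direction at $\zeta_{k+1}$, and write $g=g_k$. Define
$$\Pi(z)=z-\frac{g(z)}{\partial_ug(z)}\,u,\qquad \ell_{k+1}=\ell_k\circ\Pi. \tag{7}$$

The gain $g$ does not depend on the mover's own state, and it is affine in direction $u$. So $\partial_ug$ is invariant under $D_{k+1}$. For $G_0$ we have $g=-\partial_vQ$. By (3), the denominator in (7) is therefore nonzero near $P_{k+1}$ for all $G$ near $G_0$. Moreover
$$\Pi(z+tu+t'v)=\Pi(z)+t'v,\qquad v\in D_k,$$
and for $G_0$ we have $\Pi(\zeta_{k+1})=\zeta_{k+1}\in P_k$. Thus $\ell_{k+1}$ is well defined, smooth and invariant under $D_{k+1}$. For $G_0$ it vanishes on $P_{k+1}$.

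For $G_0$, the differential of $\ell_{k+1}$ on that plane is $\lambda_k-\big(\lambda_k(u)/\partial_ug\big)\,dg$, with the derivatives of $g$ evaluated on the arc, where they are constant. Also
$$dQ(\zeta_{k+1})-dQ(\zeta_k)=-(s_{k+1}-s_k)\,dg .$$
So this differential has the form (4), and it vanishes on $D_{k+1}$. It therefore equals $\lambda_{k+1}$, and
$$\lambda_k(u)/\partial_ug=\kappa_k\,(s_{k+1}-s_k). \tag{8}$$
The right side is positive, because $\kappa_k$ is near 1 when $\lambda_0$ is near $dQ(\zeta_0)$.

By the mean value theorem,
$$\ell_k(z)-\ell_{k+1}(z)=g(z)\,\frac{\partial_u\ell_k(\xi)}{\partial_ug(z)}$$
for some $\xi$ between $z$ and $\Pi(z)$. By (8) and continuity, the fraction is positive for $z$ near the arc and $G$ near $G_0$. This gives (c) once the $W_k$ are small enough.

For $k<0$, define $\ell_k=\ell_{k+1}\circ\Pi$, where $u$ is now the second tied direction at $\zeta_k$. The same calculation gives $\lambda_{k+1}(u)/\partial_ug=-\kappa_k(s_{k+1}-s_k)$, and (c) follows as before.

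For (a), apply Taylor's theorem at $P_k$ in the game $G_0$, and use the smooth dependence on $G$. The distance from $z\in X$ to $P_k$ is at most its distance to $\Phi_k$, which is $O(q_k(z))$.

For (b), let $w=e^p_j-e^p_i$. If this pair is tied at $\zeta_k$, then $\partial_w\ell_k=0$ identically. Otherwise the pair is tied nowhere on $\zeta(I_k)$. On that compact set $\partial_wQ$ has the sign of $dQ(\zeta_k)(w)$. This is also the sign of $\lambda_k(w)$ when $\lambda_0$ is near $dQ(\zeta_0)$. The gain from the switch in $G_0$ is $-\partial_wQ$. By continuity, for small $W_k$ and $G$ near $G_0$, the gain in $G$ and $\partial_w\ell_k$ have opposite signs throughout $W_k$. Hence no improving flow increases $\ell_k$. $\square$
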